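# Singular value half thresholding for ℓ_p regularized matrix optimization: failure for p > 1/2 and convergence with a weight floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value half thresholding (SVHT) algorithm of Peng, Zhang and Yi is designed for the ℓ_p regularization of a loss that is bounded below and has a Lipschitz gradient. Its accumulation points are known to be stationary for $p\le1/2$, whereas the range $1/2<p<1$ was supported only by experiments. We settle this range. With vanishing smoothing parameters, the original iteration can have nonstationary accumulation points. For least squares losses satisfying a mild rank condition and for almost all data, it cannot converge to any rank-deficient stationary point. On the other hand, an explicit lower bound on the weights of the zero singular values makes every accumulation point of the closed-form iteration critical, for every $p\in(1/2,1)$ and with no reduction of the step size. Among bounds valid for all admissible step sizes, ours is optimal up to a factor 1.27. For steps strictly below the reciprocal Lipschitz constant, the rank is identified in finitely many iterations. If moreover the objective has the Kurdyka–Łojasiewicz property and the smoothing parameters are summable, the whole sequence converges. The convergence results assume non-increasing smoothing parameters with equal or suitably ordered components.

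**Keywords** Low-rank matrix optimization; ℓ_p regularization; half thresholding; rank identification; Kurdyka–Łojasiewicz property

**MSC(2010)** 90C26 · 90C46

## 1 Introduction

We are concerned with the problem

$$\min_{X\in\mathbb R^{m\times n}}F(X)=f(X)+\lambda\sum_{i=1}^n\sigma_i^p(X),\tag{1.1}$$

where $n\le m$, $\lambda>0$, $0<p<1$, and $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ are the singular values of $X$. Throughout, $f$ is bounded below and $\nabla f$ is Lipschitz continuous with constant $L_f>0$. The basic example, which includes matrix completion, is

$$f(X)=\tfrac12\|\mathcal A(X)-b\|_2^2,\tag{1.2}$$

with a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ and data $b\in\mathbb R^l$.

One family of methods for (1.1) uses the proximal map of $t^p$, which has a closed form only for special $p$. It includes the fixed point algorithm of [8] and the recent dynamic proximal gradient algorithm of [11]. A second family replaces the penalty by a weighted nuclear norm [7,12]. For this family, Wang, Wang and Yang [12] obtained rank identification, as well as convergence under the Kurdyka–Łojasiewicz (KL) property. These analyses rely on minimizing either the penalty itself or a majorant of its smoothed version.

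Peng, Zhang and Yi [9] proposed a weighted ℓ_{1/2} model instead. With $B_L(X)=X-\frac1L\nabla f(X)$, their subproblem is

$$\min_X\ \frac L2\|X-B_L(X^k)\|_F^2+2\lambda p\sum_{i=1}^ns_i^k\sigma_i^{1/2}(X),\qquad s_i^k=\big(\sigma_i^{1/2}(X^k)+\epsilon_i^k\big)^{2p-1}.\tag{1.3}$$

Their SVHT algorithm computes $X^{k+1}$ by applying the half thresholding formula of [14] to the singular values of $B_L(X^k)$. Their main result [9, Theorem 3.5] states that all accumulation points are stationary if $p\in(0,1/2]$, $L\ge L_f$ and $\epsilon^k\downarrow0$. For $p\in(1/2,1)$ they report convergence in experiments. Earlier, Cui et al. [4] studied a similar iteration for a penalty with fixed smoothing; see Remark 4.2.

For $p>1/2$ the function $u\mapsto(u+\epsilon)^{2p}$ is convex. The weighted term in (1.3) is then, up to a constant, a *minorant* of the smoothed penalty, and the majorization argument is lost. The algorithm itself also fails. Take $m=n=1$, $f(x)=\frac12(x-1)^2$, $L=1$, $\lambda=1/(2p)$ and $\epsilon^k=0$. Starting at zero, the iterates are $0,1,0,1,\dots$, although $F'(1)=1/2$.

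The cause is that the weight of a zero singular value tends to zero. We therefore keep that weight at or above the floor

$$\beta\,\tau^{p-1/2},\qquad\text{where }\ \tau:=(2\lambda p/L)^{1/(2-p)},\tag{1.4}$$

and leave the rest of the closed-form iteration unchanged. For smoothing parameters satisfying Assumption 3.2, our results are as follows.

1. Take $\beta=0$ for $p\le1/2$ and $\beta=1.27$ for $p>1/2$. Then, **for every $p\in(0,1)$ and every $L\ge L_f$**, each accumulation point satisfies $0\in\partial F(X^*)$, and its nonzero singular values are at least $\tau$. For $L>L_f$ the rank is eventually constant (Theorem 3.5). If in addition $F$ is a KL function and $\sum_k\|\epsilon^k\|_\infty<\infty$, the sequence converges (Theorem 3.6).
2. For each $p>1/2$ and each $\beta<1$, nonstationary accumulation points occur for some least squares loss and some $L>L_f$ (Theorem 4.1). In particular, the range $p\le1/2$ in [9, Theorem 3.5] cannot be enlarged for the original algorithm.
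3. Let $p>1/2$, and suppose that the range of $\mathcal A^*$ in (1.2) contains a matrix of rank $n$. For almost every $b$, the original algorithm never converges to a rank-deficient stationary point (Theorem 4.4).

Treating zero components separately is an idea from the smoothing updates of [12,13], which concern majorization methods. Here there is no majorization, and the size of the floor decides whether the method converges. The main step of our proof shows that, above an explicit threshold, the smoothed objective plus a suitable multiple of the rank eventually decreases.

Section 2 collects the tools. Section 3 presents the algorithm and its convergence analysis. Section 4 proves that the floor is necessary, and Section 5 concludes.

## 2 Preliminaries

An SVD is written $X=U\mathrm{Diag}(\sigma(X))V^\top$, where $U\in\mathbb R^{m\times n}$ and $V\in\mathbb R^{n\times n}$ have orthonormal columns $u_i$ and $v_i$. For $\gamma\in\mathbb R$, put
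$$X^{[\gamma]}=\sum_{i:\,\sigma_i(X)>0}\sigma_i^\gamma(X)\,u_iv_i^\top .$$
This matrix does not depend on the chosen SVD. The spectral norm of $X$ is $\|X\|_2$.

For $y,s\ge0$, define
$$q_{y,s}(t)=\tfrac12(t-y)^2+s\sqrt t,\qquad h(y,s)=\arg\min_{t\ge0}q_{y,s}(t).$$
This is the half thresholding function of [14], denoted $h_{2s}(y)$ in [9]. We use the following description in place of its trigonometric formula.

**Lemma 2.1** *The map $h$ has a closed graph, $h(y,s)\subset[0,y]$, and the following hold.*

(i) *A number $x>0$ belongs to $h(y,s)$ if and only if $y=x+\frac s{2\sqrt x}$ and $x\ge s^{2/3}$.*

(ii) *We have $0\in h(y,s)$ if and only if $y\le\frac32s^{2/3}$. If $y\ne\frac32s^{2/3}$, then $h(y,s)$ is a singleton.*

*Proof* The graph is closed by continuity of $q$. A positive minimizer satisfies $y=x+s/(2\sqrt x)$. Under this equation,
$$q_{y,s}(t)-q_{y,s}(x)=\frac{(t-x)^2}2\Big(1-\frac s{\sqrt x(\sqrt t+\sqrt x)^2}\Big),$$
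which gives (i). Next, $q_{y,s}(t)-q_{y,s}(0)=t\,(t/2+s/\sqrt t-y)$ for $t>0$, and $\inf_{t>0}(t/2+s/\sqrt t)=\frac32s^{2/3}$. Finally, $x+s/(2\sqrt x)$ increases strictly from $\frac32s^{2/3}$ as $x$ increases from $s^{2/3}$. This gives (ii). □

The next two facts can be found in Lewis and Sendov [6]. The first is von Neumann's trace theorem. The second is their formula for the limiting subdifferential, applied to $\sum_i|x_i|^p$.

**Lemma 2.2** (i) *We have $\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle$, with equality if and only if $X$ and $Y$ have SVDs with the same $U$ and $V$. In particular, $\|\sigma(X)-\sigma(Y)\|_2\le\|X-Y\|_F$.*

(ii) *The set $\partial F(X)$ consists of the matrices $\nabla f(X)+U\mathrm{Diag}(\xi)V^\top$, where $(U,V)$ comes from an SVD of $X$, $\xi_i=\lambda p\,\sigma_i^{p-1}(X)$ if $\sigma_i(X)>0$, and $\xi_i\in\mathbb R$ is arbitrary otherwise.*

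**Definition 2.3** *Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the column and row spaces of $X$. We call $X$ a first-order stationary point of (1.1) if*
$$\Pi_1\nabla f(X)\Pi_2+\lambda pX^{[p-1]}=0,$$
*and a critical point if $0\in\partial F(X)$.*

Stationarity is the notion used in [7,9]. By Lemma 2.2(ii), critical points are stationary.

We use the KL property in the uniform form of [3, Lemma 6]. Suppose that $F$ is a KL function and equals a constant $F^*$ on a compact set $\Omega$. Then there are $\nu>0$ and a continuous concave function $\psi$ on $[0,\nu]$, of class $C^1$ on $(0,\nu)$, with $\psi(0)=0$ and $\psi'>0$, such that

$$\psi'(F(X)-F^*)\,\mathrm{dist}(0,\partial F(X))\ge1\tag{2.1}$$

for all $X$ near $\Omega$ with $0<F(X)-F^*<\nu$. The exponent is $1/2$ if $\psi(u)$ can be taken to be a multiple of $\sqrt u$. If $f$ is semialgebraic, as in (1.2), then $F$ is definable in an o-minimal structure and is therefore a KL function [2].

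## 3 Half thresholding with a weight floor for problem (1.1)

### 3.1 The size of the floor

For $p\in(1/2,1)$, let

$$c_p=\max_{t\ge1}\Big\{\frac32t^{(2p+2)/3}-\frac{t^2}2-\frac{t^p}{2p}\Big\}.\tag{3.1}$$

**Lemma 3.1** *The function $\beta\mapsto\beta^{4/3}-\beta^{2p/3}/(2p)$ is strictly increasing on $[1,\infty)$ and takes the value $c_p$ at a unique point $\beta_p$ there. Moreover, $1<\beta_p<1.27$.*

*Proof* Monotonicity follows by differentiation. The value at $\beta=1$ is $1-1/(2p)$. At $t=1$, the expression in (3.1) has this same value and has derivative $p-1/2>0$. Thus $c_p>1-1/(2p)>0$, and $\beta_p$ exists and exceeds 1.

Put $J_p(t)=(t^p-1)/(2p)=\frac12\int_1^tz^{p-1}dz$. For $t\ge1$, the derivative of $\frac32t^{(2p+2)/3}-J_p(t)$ with respect to $p$ is at least $t\ln t-\frac12(t-1)\ln t\ge0$. Comparing with $p=1$ and setting $t=z^3$, we obtain
$$c_p+\frac1{2p}\le\max_{z\ge1}\tfrac12(3z^4-z^6-z^3+1).$$
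The maximum is attained at the unique root $z_0>1$ of $4z-2z^3-1$, and $z_0<1.27$. Since $z_0^3=2z_0-\frac12$, the maximum equals $z_0^2-\frac34z_0+\frac58<1.286$.

For $x=1.172$ we have $x^2-J_p(x)\ge x^2-\frac12(x-1)>1.287$. Hence $\beta_p<1.172^{3/2}<1.27$. □

### 3.2 Scheme of the algorithm

**Algorithm 1** SVHT with a weight floor

- **Initialize:** Choose $X^0$, $L>0$, $\beta\ge0$ and $\{\epsilon^k\}\subset\mathbb R^n_+$. Define $\tau$ by (1.4) and set $k=0$.
- **Step 1.** For $i=1,\dots,n$, set
$$s_i^k=\begin{cases}\big(\sigma_i^{1/2}(X^k)+\epsilon_i^k\big)^{2p-1},&\sigma_i(X^k)>0,\\[2pt] \max\{(\epsilon_i^k)^{2p-1},\ \beta\tau^{p-1/2}\},&\sigma_i(X^k)=0.\end{cases}$$
- **Step 2.** Take an SVD $B_L(X^k)=U^k\mathrm{Diag}(y^k)(V^k)^\top$, choose $x_i^k\in h(y_i^k,\,2\lambda ps_i^k/L)$, and set
$$X^{k+1}=U^k\mathrm{Diag}(x^k)(V^k)^\top.$$
- **Step 3.** Increase $k$ by one and return to Step 1.

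For $\beta=0$ this is the closed-form iteration of [9].

**Assumption 3.2** *The sequence $\{\epsilon^k\}\subset\mathbb R_+^n$ is component-wise non-increasing and tends to zero. It is positive if $p\le1/2$. For every $k$,*
$$(2p-1)\epsilon_1^k\le\dots\le(2p-1)\epsilon_n^k .$$

The last condition holds whenever the components of $\epsilon^k$ are equal. For $p\le1/2$ it gives $s_1^k\le\dots\le s_n^k$, which is the ordering required in [9, Lemma 2.4] for Step 2 to solve (1.3). For $p>1/2$, Step 2 need not solve (1.3) and $x^k$ need not be sorted. Our proof allows for both possibilities.

When $p\le1/2$, we may and do assume that $x^k=\sigma(X^{k+1})$. To see this, drop the index $k$ and suppose that $i<j$ and $x_i<x_j$. Adding the optimality inequalities for $x_i$ and $x_j$ gives
$$(y_i-y_j)(x_j-x_i)+\tfrac{2\lambda p}L(s_j-s_i)(\sqrt{x_j}-\sqrt{x_i})\le0 .$$
Hence $y_i=y_j$ and $s_i=s_j$, and the two singular triples can be exchanged without changing $X^{k+1}$.

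### 3.3 Convergence analysis

We first normalize. Replace $X^k$ by $X^k/\tau$, $\epsilon^k$ by $\epsilon^k/\sqrt\tau$, and $F$ by $F(\tau\,\cdot)/(L\tau^2)$. Since $h(\tau y,\tau^{3/2}s)=\tau h(y,s)$, the result is a run of Algorithm 1 with the same $\beta$ and with

$$L=1,\qquad\lambda=\frac1{2p},\qquad\tau=1.\tag{3.2}$$

The Lipschitz constant of the new gradient is the original ratio $\kappa:=L_f/L$. The calculations below use (3.2), while the theorems are stated in the original units.

For $e,t\ge0$ and a constant $c\ge0$, define
$$\varphi_e(t)=\frac{(\sqrt t+e)^{2p}}{2p},\qquad P_e(t)=\varphi_e(t)+c\,\mathbf 1_{\{t>0\}},$$
$$D_e(\sigma,x,y)=\tfrac12(\sigma-y)^2+P_e(\sigma)-\tfrac12(x-y)^2-P_e(x).$$
The function $\varphi_e$ is concave, because $\varphi_e'(t)=\frac12(\sqrt t+e)^{2p-2}(1+e/\sqrt t)$ is decreasing.

The next lemma takes the place of majorization. The constant $c$ has to be large enough to pay for deleting a singular value, and small enough to be paid for when one is created. The condition $\beta>\beta_p$ makes these two requirements compatible.

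**Lemma 3.3** *Let $p\in(1/2,1)$ and $\beta>\beta_p$. There are $c>0$ and $\eta\in(0,1/8]$ with the following property. Let $0\le e\le\eta/3$, $y\ge0$ and $\sigma\in\{0\}\cup[1-\eta,\infty)$. Put $s=\beta$ if $\sigma=0$, and $s=(\sqrt\sigma+e)^{2p-1}$ otherwise. Then*
$$D_e(\sigma,x,y)\ge\eta(x-\sigma)^2\qquad\text{for all }x\in h(y,s).$$

*Proof* Choose $c$ with $c_p<c<\beta^{4/3}-\beta^{2p/3}/(2p)$, and consider the inequalities

$$\Big(\frac12-\eta\Big)t^2-\frac32(1+\eta)t^{(2p+2)/3}+\frac{t^p}{2p}+c>0\qquad(t\ge1-\eta),\tag{3.3}$$

$$\Big(\frac12-\eta\Big)t^2+\frac\beta2\sqrt t-(1+\eta)\frac{t^p}{2p}-c>0\qquad(t\ge\beta^{2/3}).\tag{3.4}$$

For $\eta=0$, (3.3) follows from (3.1). For $\eta=0$, the left side of (3.4) is increasing on $[1,\infty)$ and positive at $t=\beta^{2/3}$. For large $t$, both inequalities hold uniformly in $\eta\in[0,1/8]$, since the quadratic term dominates. By compactness, both therefore hold for some $\eta\in(0,1/8]$, which we fix.

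If $\sigma>0$, then $e/\sqrt\sigma\le\eta$, and so

$$s^{2/3}\le(1+\eta)\sigma^{(2p-1)/3}\le\frac{1+\eta}{1-\eta}\,\sigma\le\frac{25}{16}\sigma.\tag{3.5}$$

Write $D=D_e(\sigma,x,y)$. The case $\sigma=x=0$ is trivial, and three cases remain.

*Case 1: $\sigma>0$ and $x>0$.* Lemma 2.1 gives $y-x=s/(2\sqrt x)$. Concavity gives $\varphi_e(\sigma)-\varphi_e(x)\ge(\sigma-x)s/(2\sqrt\sigma)$. Thus
$$D\ge\frac{(\sigma-x)^2}2-\frac s2(\sigma-x)\Big(\frac1{\sqrt x}-\frac1{\sqrt\sigma}\Big)=\frac{(\sigma-x)^2}2\Big(1-\frac s{\sqrt{x\sigma}\,(\sqrt x+\sqrt\sigma)}\Big).$$
By Lemma 2.1 and (3.5), $\sqrt x\ge s^{1/3}$ and $\sqrt\sigma\ge\frac45s^{1/3}$. The last denominator is therefore at least $\frac{36}{25}s$, and $D\ge\frac{11}{72}(\sigma-x)^2\ge\eta(\sigma-x)^2$.

*Case 2: $\sigma>0$ and $x=0$.* Here $y\le\frac32s^{2/3}$. Since $2p>1$, we have $\varphi_e(\sigma)-\varphi_e(0)\ge\sigma^p/(2p)$. By (3.5) and (3.3),
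$$D\ge\frac{\sigma^2}2-\frac32(1+\eta)\sigma^{(2p+2)/3}+\frac{\sigma^p}{2p}+c\ge\eta\sigma^2 .$$

*Case 3: $\sigma=0$ and $x>0$.* Here $x\ge\beta^{2/3}>1$ and $y=x+\beta/(2\sqrt x)$. Also $\varphi_e(x)\le(1+e)^2x^p/(2p)\le(1+\eta)x^p/(2p)$. By (3.4),
$$D=xy-\frac{x^2}2+\varphi_e(0)-\varphi_e(x)-c\ge\frac{x^2}2+\frac\beta2\sqrt x-(1+\eta)\frac{x^p}{2p}-c\ge\eta x^2 .\qquad\square$$

From now on, $c$ and $\eta$ are given by Lemma 3.3 if $p>1/2$, and $c=0$ if $p\le1/2$. Write $\sigma^k=\sigma(X^k)$, $Y^k=B_1(X^k)$, $\Delta^k=X^{k+1}-X^k$, and
$$\Phi_k=f(X^k)+\sum_iP_{\epsilon_i^k}(\sigma_i^k),\qquad D_i^k=D_{\epsilon_i^k}(\sigma_i^k,x_i^k,y_i^k),\qquad g_k=\langle\sigma^k,y^k\rangle-\langle X^k,Y^k\rangle .$$
Thus $\Phi_k$ is the smoothed objective of [9] plus $c\cdot\mathrm{rank}(X^k)$. By Lemma 2.2(i), $g_k\ge0$.

**Lemma 3.4** *Suppose that (3.2) and Assumption 3.2 hold. Let $\beta=0$ if $p\le1/2$, and $\beta>\beta_p$ if $p>1/2$. Then*

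$$\Phi_{k+1}\le f(X^{k+1})+\sum_iP_{\epsilon_i^k}(x_i^k)\le\Phi_k-\frac{1-\kappa}2\|\Delta^k\|_F^2-g_k-\sum_iD_i^k.\tag{3.6}$$

*For all sufficiently large $k$ and all $i$,*

$$D_i^k\ge\begin{cases}q_{y_i^k,s_i^k}(\sigma_i^k)-\min q_{y_i^k,s_i^k},&p\le1/2,\\ \eta(x_i^k-\sigma_i^k)^2,&p>1/2.\end{cases}\tag{3.7}$$

*If $p>1/2$, the nonzero singular values of $X^k$ are at least $1-\eta$ for all large $k$.*

*Proof* The Lipschitz continuity of $\nabla f$ gives
$$f(X^{k+1})\le f(X^k)+\tfrac12\|X^{k+1}-Y^k\|_F^2-\tfrac12\|X^k-Y^k\|_F^2-\tfrac{1-\kappa}2\|\Delta^k\|_F^2 .$$
We have $\|X^{k+1}-Y^k\|_F^2=\|x^k-y^k\|_2^2$ and $\|X^k-Y^k\|_F^2=\|\sigma^k-y^k\|_2^2+2g_k$. This proves the second inequality in (3.6).

Since $P_e$ is non-decreasing in $e$, the first inequality follows once we know that sorting $x^k$ does not increase $\sum_iP_{\epsilon_i^k}(x_i^k)$. For $p\le1/2$ the vector is already sorted. For $p>1/2$ and $t>t'$, the difference $P_e(t)-P_e(t')$ is non-decreasing in $e$, by convexity of $u^{2p}$. If $i<j$ and $x_i^k<x_j^k$, then $\epsilon_i^k\le\epsilon_j^k$, so exchanging the two entries does not increase the sum. Finitely many such exchanges sort $x^k$.

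For $p\le1/2$, concavity of $u\mapsto(u+\epsilon_i^k)^{2p}$ gives
$$P_{\epsilon_i^k}(\sigma_i^k)-P_{\epsilon_i^k}(x_i^k)\ge s_i^k\Big(\sqrt{\sigma_i^k}-\sqrt{x_i^k}\Big),$$
which is (3.7).

For $p>1/2$, let $\mu_k$ be the minimum of 1 and the nonzero singular values of $X^k$. Since $\beta>1$, every weight $s_i^k$ is at least $\mu_k^{p-1/2}$. Lemma 2.1(i) yields $\mu_{k+1}\ge\mu_k^{(2p-1)/3}$, and hence $\mu_k\to1$. For large $k$ we thus have $\mu_k\ge1-\eta$ and $\|\epsilon^k\|_\infty\le\eta/3$, and the zero singular values have weight $\beta$. Lemma 3.3 now gives (3.7). □

**Theorem 3.5** *Let $p\in(0,1)$, $\lambda>0$ and $L\ge L_f$, and let Assumption 3.2 hold. Take $\beta=0$ if $p\le1/2$, and any $\beta>\beta_p$, for instance $\beta=1.27$, if $p>1/2$. Every sequence $\{X^k\}$ generated by Algorithm 1 has the following properties.*

(i) *It is bounded. Every accumulation point $X^*$ is critical, hence first-order stationary, and its nonzero singular values are at least $\tau$. If $p>1/2$, then also*
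$$\big\|\nabla f(X^*)+\lambda p(X^*)^{[p-1]}\big\|_2\le\tfrac32\beta^{2/3}L\tau .$$

(ii) *If $L>L_f$, then $\sum_k\|X^{k+1}-X^k\|_F^2<\infty$ and $F(X^k)$ converges. Moreover, $\mathrm{rank}(X^k)$ is eventually constant and equal to the rank of every accumulation point.*

*Proof* (i) By Lemma 3.4, $\Phi_k$ is eventually non-increasing. Since $\Phi_k\ge\inf f+\frac1{2p}\sum_i(\sigma_i^k)^p$, the iterates are bounded and $\Phi_k$ converges. By (3.6), $g_k\to0$ and $D_i^k\to0$.

Let $X^{k_j}\to X^*$. Put $r=\mathrm{rank}(X^*)$, $\sigma^*=\sigma(X^*)$ and $y^*=\sigma(B_1(X^*))$. Because $g_k\to0$, Lemma 2.2(i) provides $U$ and $V$ with
$$X^*=U\mathrm{Diag}(\sigma^*)V^\top,\qquad X^*-\nabla f(X^*)=U\mathrm{Diag}(y^*)V^\top.$$

For $i\le r$ we have $s_i^{k_j}\to(\sigma_i^*)^{p-1/2}$, and we claim that
$$\sigma_i^*\in h\big(y_i^*,(\sigma_i^*)^{p-1/2}\big).$$
If $p\le1/2$, this follows by passing to the limit in the first line of (3.7). If $p>1/2$, the second line gives $x^{k_j}\to\sigma^*$, and the claim follows because $h$ has a closed graph.

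By Lemma 2.1(i), $y_i^*=\sigma_i^*+\frac12(\sigma_i^*)^{p-1}$ and $\sigma_i^*\ge(\sigma_i^*)^{(2p-1)/3}$. The latter inequality means $\sigma_i^*\ge1$. The former equation gives
$$\nabla f(X^*)+\tfrac12(X^*)^{[p-1]}=-\sum_{i>r}y_i^*u_iv_i^\top ,$$
so $X^*$ is critical by Lemma 2.2(ii).

If $p>1/2$ and $i>r$, the last assertion of Lemma 3.4 shows that $\sigma_i^{k_j}=0$ for large $j$. Thus $s_i^{k_j}\to\beta$, while $x_i^{k_j}\to0$. Hence $0\in h(y_i^*,\beta)$ and $y_i^*\le\frac32\beta^{2/3}$. Undoing the normalization proves (i).

(ii) Put $d_k=\|\Delta^k\|_F+\|x^k-\sigma^k\|_2$. Since $\kappa<1$, there is $\rho>0$ such that, for large $k$,

$$\frac{1-\kappa}2\|\Delta^k\|_F^2+\sum_iD_i^k\ge\rho d_k^2.\tag{3.8}$$

For $p>1/2$ this follows from (3.7). For $p\le1/2$ it follows from $D_i^k\ge0$, $x^k=\sigma^{k+1}$ and Lemma 2.2(i). Summing (3.6) gives $\sum_kd_k^2<\infty$.

The nonzero singular values of all iterates lie in a fixed interval $[\delta,R]$ with $\delta>0$. For $p>1/2$ the lower bound comes from Lemma 3.4. For $p\le1/2$, boundedness of the iterates keeps the weights away from zero, and Lemma 2.1(i) applies.

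We now use this gap as in the vector case [15]. Once $d_k<\delta$, the vectors $x^k$ and $\sigma^k$ have the same support. The rank is therefore eventually a constant $r$, and the gap passes this rank to every accumulation point. Finally, $F(X^k)=\Phi_k-cr+o(1)$ converges. □

Part (i) does not use $\|X^{k+1}-X^k\|_F\to0$. It therefore covers the endpoint $L=L_f$, where the descent inequality of [9, Lemma 3.3] gives no control of the steps.

We next consider the whole sequence. The argument follows the KL scheme of [1,3]; see [5,10] for versions with errors. Since $F(X^k)$ need not be monotone, we truncate the slope of $\psi$.

**Theorem 3.6** *In the setting of Theorem 3.5, suppose that $L>L_f$, $F$ is a KL function and $\sum_k\|\epsilon^k\|_\infty<\infty$. Then $\sum_k\|X^{k+1}-X^k\|_F<\infty$, and $X^k$ converges to a critical point $X^*$. If moreover $F$ has KL exponent $1/2$ at $X^*$ and $\|\epsilon^k\|_\infty=O(\theta^k)$ for some $\theta\in(0,1)$, the convergence is R-linear.*

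*Proof* Put $e_k=\|\epsilon^k\|_\infty+2^{-k}$ and $a_k=F(X^k)-\lim_jF(X^j)$. The sequence $e_k$ is positive, decreasing and summable. We consider only large $k$, so that $x^k$ and $\sigma^k$ have the same support, with nonzero entries in $[\delta,R]$.

On $[\delta,R]$ we have $|\varphi_e'-\varphi_0'|=O(e)$. The second inequality of (3.6) and (3.8) therefore give $a_k-a_{k+1}\ge\rho d_k^2-O(e_kd_k)$. Thus, for some $C\ge1$,

$$a_k-a_{k+1}\ge\frac\rho2d_k^2-Ce_k^2.\tag{3.9}$$

Let $\xi_i=\frac12(x_i^k)^{p-1}$ if $x_i^k>0$, and $\xi_i=y_i^k$ otherwise. By Lemma 2.2(ii), after a permutation of columns, $\partial F(X^{k+1})$ contains
$$\nabla f(X^{k+1})+U^k\mathrm{Diag}(\xi)(V^k)^\top=\nabla f(X^{k+1})-\nabla f(X^k)-\Delta^k+U^k\mathrm{Diag}(x^k-y^k+\xi)(V^k)^\top.$$
The entries of $x^k-y^k+\xi$ vanish off the support of $x^k$. On the support they equal $\big((x_i^k)^{p-1/2}-s_i^k\big)\big/\big(2\sqrt{x_i^k}\big)$, which is $O(|x_i^k-\sigma_i^k|+e_k)$. After enlarging $C$,

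$$\mathrm{dist}(0,\partial F(X^{k+1}))\le C(d_k+e_k).\tag{3.10}$$

Take $\psi$ and $\nu$ from (2.1), with $\Omega$ the set of accumulation points, and define the concave functions
$$\Psi_k(u)=\begin{cases}u/e_k,&u\le0,\\ \int_0^u\min\{\psi'(v),1/e_k\}\,dv,&0<u\le\nu.\end{cases}$$
A supergradient of $\Psi_k$ at $a_k$ is $w_k=1/e_k$ if $a_k\le0$, and $w_k=\min\{\psi'(a_k),1/e_k\}$ otherwise. By (2.1) and (3.10), $e_k\le1/w_k\le C(d_{k-1}+e_{k-1})$. Hence (3.9) yields

$$\Psi_k(a_k)-\Psi_k(a_{k+1})\ge w_k(a_k-a_{k+1})\ge\frac{\rho\,d_k^2}{2C(d_{k-1}+e_{k-1})}-Ce_k.\tag{3.11}$$

Two observations allow us to sum this inequality. First,
$$\Psi_{k+1}(a_{k+1})-\Psi_k(a_{k+1})\le\Psi_{k+1}(\nu)-\Psi_k(\nu),$$
and the right sides sum to at most $\psi(\nu)$. Second, (3.9) and $a_k\to0$ give $a_k\ge-Ce_k\sum_{j\ge k}e_j$, so $\Psi_k(a_k)$ is bounded below. Summing (3.11), we conclude that $\sum_kd_k^2/(d_{k-1}+e_{k-1})<\infty$. Since
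$$2d_k\le\frac{d_k^2}{d_{k-1}+e_{k-1}}+d_{k-1}+e_{k-1},$$
we obtain $\sum_kd_k<\infty$. The limit is critical by Theorem 3.5.

For the last assertion we may assume $\theta\ge1/2$. Put $A_k=a_k+C\sum_{j\ge k}e_j^2$. By (3.9), $A_k-A_{k+1}\ge\frac\rho2d_k^2$, so $A_k\downarrow0$. The exponent $1/2$ and (3.10) bound $a_{k+1}$ above by a multiple of $d_k^2+e_k^2$. Hence $A_{k+1}\le C_1(A_k-A_{k+1})+C_1\theta^{2k}$ for some $C_1>0$. It follows that $A_k$, then $d_k$, and then $\|X^k-X^*\|_F\le\sum_{j\ge k}d_j$ decay geometrically. □

For a sufficiently small step, the floor excludes no global minimizer.

**Proposition 3.7** *Let $p\in(1/2,1)$, $\beta\ge1$ and $L\ge\frac p{1-p}L_f$. If $X^k$ is a global minimizer of (1.1) and $\epsilon^k=0$, then $X^{k+1}=X^k$ is an admissible outcome of Step 2.*

*Proof* Let $\sigma=\sigma(X^k)$ and $r=\mathrm{rank}(X^k)$. Since $X^k$ is critical, it has an SVD for which $\nabla f(X^k)=-U\mathrm{Diag}(\xi)V^\top$, with $\xi_i=\frac12\sigma_i^{p-1}$ for $i\le r$ and $\xi_{r+1}\ge\dots\ge\xi_n\ge0$. For $t\ge-\sigma_i$,
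$$0\le F(X^k+tu_iv_i^\top)-F(X^k)\le-t\xi_i+\frac\kappa2t^2+\frac{(\sigma_i+t)^p-\sigma_i^p}{2p}.$$
For $i\le r$, the choice $t=-\sigma_i$ gives $\kappa\sigma_i^{2-p}\ge(1-p)/p\ge\kappa$, so $\sigma_i\ge1$. For $i>r$, the choice $t=1$ gives $\xi_i\le3/2$.

The function $t+\frac12t^{p-1}$ increases from $3/2$ on $[1,\infty)$. Hence $\sigma+\xi$ is sorted and equals $y^k$. By Lemma 2.1, $\sigma_i\in h(y_i^k,s_i^k)$ for every $i$. □

## 4 Necessity of the floor

In this section $p\in(1/2,1)$.

### 4.1 Oscillation below the threshold

**Theorem 4.1** *Let $p\in(1/2,1)$, $\lambda>0$, $L\ge L_f>0$, and*

$$0\le\beta<\Big(\frac{3L}{5L-2L_f}\Big)^{9/(8-4p)}.\tag{4.1}$$

*There are $M\in\mathbb R^{m\times n}$ and $\bar\epsilon>0$ with the following property. For $f(X)=\frac{L_f}2\|X-M\|_F^2$, $X^0=0$ and any $\epsilon^k\to0$ with $\sup_k\|\epsilon^k\|_\infty\le\bar\epsilon$, Algorithm 1 gives $X^{2j}=0$ for all $j$, while $X^{2j+1}$ converges to a nonstationary point.*

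*Proof* We use (3.2). By (4.1), there is a nonempty open interval of numbers $z$ satisfying
$$z>\beta^{2/3},\qquad\big(\tfrac52-\kappa\big)z<\tfrac32z^{(2p-1)/3}.$$
Choose $z$ in this interval such that

$$(\kappa-1)z-\frac\beta{2\sqrt z}+\frac12z^{p-1}\ne0.\tag{4.2}$$

This is possible because the left side is analytic on $(0,\infty)$ and not identically zero. Let $E$ be the matrix whose only nonzero entry is $E_{11}=1$. Put $\bar y=z+\beta/(2\sqrt z)$ and $M=(\bar y/\kappa)E$, so that $B_1(X)=(1-\kappa)X+\bar yE$.

We have $\frac32\beta^{2/3}<\bar y<\frac32z$, and $h(\bar y,\beta)=\{z\}$ by Lemma 2.1. Therefore

$$(1-\kappa)x+\bar y<\tfrac32x^{(2p-1)/3}\tag{4.3}$$

holds at $x=z$, and hence on a neighbourhood $I\subset(0,\infty)$ of $z$. By the closed graph property, we can choose $\bar\epsilon$ so that $h(\bar y,\max\{e^{2p-1},\beta\})\subset I$ for $0\le e\le\bar\epsilon$.

If $X^k=0$, then $X^{k+1}=xE$ with $x\in I$. At the next step $s_1^{k+1}\ge x^{p-1/2}$, so (4.3) and Lemma 2.1(ii) give $X^{k+2}=0$. Since $\epsilon^k\to0$, the odd iterates tend to $zE$. Stationarity of $zE$ would mean $\kappa z-\bar y+\frac12z^{p-1}=0$, contrary to (4.2). □

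The right side of (4.1) tends to 1 as $L\downarrow L_f$, and it always exceeds $(3/5)^{9/4}>0.31$. Thus no $\beta<1$ works for all $L>L_f$, and no $\beta\le0.31$ works for all losses at any fixed ratio $L/L_f\ge1$.

For $\beta=0$ and $m=n=1$, Step 2 solves (1.3) exactly. Hence [9, Theorem 3.5] does not extend to any $p\in(1/2,1)$, whether the algorithm is defined by the subproblem or by the closed form.

**Remark 4.2** Cui et al. [4] use the weights $(\sigma_i(X^k)+\epsilon)^{p-1/2}$ with a fixed $\epsilon>0$. Their Theorem 3 asserts that $\|X^{k+1}-X^k\|_F\to0$ for all exponents in $[0,1)$, referring to the unweighted case for the proof. For $\beta=0$, the oscillation above uses only that the weight at zero is small and that the weight at $x>0$ is at least $x^{p-1/2}$. It therefore also occurs for their weights when $p>1/2$ and $\epsilon$ is small, so that assertion needs an additional hypothesis.

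### 4.2 Least squares losses with generic data

Without a floor, failure is typical. The reason is the following necessary condition.

**Lemma 4.3** *Let $p\in(1/2,1)$, $L>0$ and $\epsilon^k\to0$. Let $\{X^k\}$ be generated either by Algorithm 1 with $\beta=0$ or by exact minimization of (1.3). If $X^{k_j}$ and $X^{k_j+1}$ both converge to a stationary point $X^*$, then*

$$\nabla f(X^*)+\lambda p(X^*)^{[p-1]}=0.\tag{4.4}$$

*Proof* We use (3.2). Let $r=\mathrm{rank}(X^*)$. For $i>r$ we have $s_i^{k_j}\to0$.

Consider Algorithm 1 first. Along a subsequence, $(U^{k_j},V^{k_j},x^{k_j},y^{k_j})\to(U,V,x,y)$. Then
$$X^*=U\mathrm{Diag}(x)V^\top,\qquad\nabla f(X^*)=U\mathrm{Diag}(x-y)V^\top .$$
For $i>r$ we get $x_i\in h(y_i,0)=\{y_i\}$. Stationarity gives $x_i-y_i=-\frac12x_i^{p-1}\ne0$ whenever $x_i>0$. Consequently $x_i=y_i=0$ for $i>r$. Exactly $r$ entries of $x$ are positive, so these are the first $r$, and (4.4) follows.

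For exact minimization, passing to the limit shows that $X^*$ minimizes
$$\tfrac12\|X-B_1(X^*)\|_F^2+\sum_{i\le r}\sigma_i^{p-1/2}(X^*)\,\sigma_i^{1/2}(X).$$
Let $\Pi_1,\Pi_2$ be the projectors of Definition 2.3 at $X^*$. The sum is constant along $\exp(tS)X^*$ and $X^*\exp(tS')$ for skew-symmetric $S$ and $S'$. For small $t$, it is also constant along $X^*+t(I-\Pi_1)Z(I-\Pi_2)$, for any $Z$.

The gradient of the quadratic term at $X^*$ is $\nabla f(X^*)$, which is therefore orthogonal to the tangents of these curves. The span of these tangents contains every $W$ with $\Pi_1W\Pi_2=0$. Thus $\nabla f(X^*)=\Pi_1\nabla f(X^*)\Pi_2$, and stationarity gives (4.4). □

**Theorem 4.4** *Let $p\in(1/2,1)$ and $\lambda>0$. Let $f$ be given by (1.2), and suppose that the range of $\mathcal A^*$ contains a matrix of rank $n$. There is a Lebesgue null set $N\subset\mathbb R^l$, depending only on $\mathcal A$, $\lambda$ and $p$, such that the following hold for every $b\notin N$.*

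(i) *Whatever the choice of $L>0$, $X^0$ and $\epsilon^k\to0$, neither Algorithm 1 with $\beta=0$ nor exact minimization of (1.3) converges to a stationary point of rank less than $n$.*

(ii) *Let $L>L_f$, let Assumption 3.2 hold, and let $\{X^k\}$ be generated by Algorithm 1 with $\beta=0$. Then the following are equivalent:*

- *$\{X^k\}$ is bounded, $\|X^{k+1}-X^k\|_F\to0$, and all accumulation points are stationary;*
- *$\mathrm{rank}(X^k)=n$ for all large $k$.*

*Proof* The polynomial $z\mapsto\det\big((\mathcal A^*z)^\top\mathcal A^*z\big)$ is not identically zero. Hence $Z_r=\{z\in\mathbb R^l:\mathrm{rank}(\mathcal A^*z)=r\}$ is a null set for each $r<n$. With $\gamma=1/(p-1)$, define
$$T(z)=z+\mathcal A\Big(\big(\mathcal A^*z/(\lambda p)\big)^{[\gamma]}\Big),\qquad N=\bigcup_{r<n}T(Z_r).$$

Fix a matrix $W_0$ of rank $r$. For all nearby $W$ of rank $r$, we have $W^{[\gamma]}=W\chi(W^\top W)$. Here $\chi$ is a smooth compactly supported function that equals $t^{(\gamma-1)/2}$ near the nonzero eigenvalues of $W_0^\top W_0$. Thus the restriction of $T$ to $Z_r$ is locally Lipschitz. Such a map sends null subsets of $\mathbb R^l$ to null subsets of $\mathbb R^l$, so $N$ is null.

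Suppose that a matrix $X^*$ of rank $r<n$ satisfies (4.4), and put $z=b-\mathcal A(X^*)$. Then $\mathcal A^*z=\lambda p(X^*)^{[p-1]}$, so $z\in Z_r$ and $b=T(z)\in N$. For $b\notin N$, equation (4.4) therefore has no rank-deficient solution, and Lemma 4.3 proves (i).

If the first statement in (ii) holds, Lemma 4.3 applies to every accumulation point. All accumulation points then have rank $n$, and by boundedness so do all but finitely many iterates. Conversely, if the iterates eventually have rank $n$, the second line of Step 1 is no longer used. A tail of the sequence is then also a run of Algorithm 1 with $\beta=1.27$, and Theorem 3.5 applies. □

The hypothesis on $\mathcal A^*$ holds whenever $\mathcal A$ is injective. In matrix completion, it holds as soon as $n$ of the observed entries lie in distinct rows and distinct columns. Theorem 4.4 is an asymptotic statement. It does not exclude small recovery errors after finitely many steps, such as those reported in [9].

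## 5 Conclusion

The main theorem of [9] cannot be extended beyond $p=1/2$ for the original SVHT algorithm. Under Assumption 3.2, it extends to all $p\in(0,1)$ and all $L\ge L_f$ for the closed-form iteration, provided that for $p>1/2$ the zero singular values receive weight at least $1.27\,\tau^{p-1/2}$. For $L>L_f$ we also obtained finite rank identification and, for KL objectives with summable smoothing, convergence of the whole sequence. The best floor constant valid for all $L\ge L_f$ lies in $[1,\beta_p]\subset[1,1.27)$. We have not determined its exact value.
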